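# Under ETH, exhaustive search is nearly optimal for $(k,\rho)$-shortcutting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $(k,\rho)$-graph, each node is joined to its $\rho$ nearest neighbors by shortest paths of at most $k$ edges. The $k\rho$-MSP problem is to give an $n$-node graph this property by inserting as few shortcuts as possible. It is NP-hard, but the known reductions leave room for an exact algorithm with running time $2^{O(n)}$.

Let $N=n\rho/k^2$. For $k\ge2$, exhaustive search solves $k\rho$-MSP in time $2^{O(N\log n)}$. We show that, under the Exponential Time Hypothesis (ETH), time $2^{o(N/\log n)}$ is impossible on weighted undirected graphs. This holds for all regularly growing $k\ge 2$ and $\rho\ge ck$ with $N\ge n^\varepsilon$, where $c$ is an absolute constant. For $k=2$ and $\rho=n-1$, ETH excludes time $2^{o(n^2/\log n)}$ even on unweighted graphs.

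## 1 Introduction

Parallel shortest-path algorithms benefit from shortest paths with few edges. Blelloch et al. [4] captured this in the notion of a $(k,\rho)$-graph, on which Dong et al. [8] also base their bounds. Any graph acquires the property once enough shortcuts are inserted. Since every shortcut adds work, one wants a smallest such set. This is the $k\rho$-MSP problem.

Leonhardt, Meyer and Penschuck [13] proved it NP-hard for constant $k\ge3$ and some $\rho=\Theta(n^\varepsilon)$. They also gave an exact solver based on an integer linear program (ILP). For $k=2$ and $\rho=n-1$, it timed out on most of their sparse Gilbert graphs with 50 nodes. Rocha Avila et al. [14] extended the hardness to all constants $k\ge2$ and $\rho\ge k+2$. The case $\rho=n-1$ is the minimum exact hopset problem, whose approximability is studied by Dinitz et al. [7].

The reductions in [13, 14] spend at least one node on each element of a Vertex Cover or Hitting Set instance. Hence they cannot exclude time $2^{O(n)}$, while a naive search inspects $2^{\Theta(n^2)}$ shortcut sets. We ask how much of this gap a better exact solver could close.

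**Our contribution.** Let $N=n\rho/k^2$. In Section 3 we encode Vertex Cover instances with $\Omega(N/\log N)$ nodes in weighted $k\rho$-MSP instances with $n$ nodes, for all $k\ge2$ and $\rho\ge ck$. For regularly growing parameters with $N\ge n^\varepsilon$, ETH then excludes time $2^{o(N/\log n)}$. The reduction of [14] yields the exponent $\Omega(n/k)$, which we exceed whenever $\rho/k=\omega(\log n)$. To our knowledge, no superexponential lower bound was known for $k\rho$-MSP or for minimum hopsets.

In Section 4 we obtain the same bound without weights for $k=2$ and $\rho=n-1$, the parameters of the ILP experiments in [13]. Section 5 adapts an argument of Berman et al. [3] to show that exhaustive search takes time $2^{O(N\log n)}$. Our exponents are therefore optimal up to a factor $O(\log^2 n)$, and up to $O(\log n)$ for constant $k$ and $\rho=n-1$.

Our weighted gadget builds on Bodwin and Hoppenworth [5]. Overlapping unique shortest paths in a layered graph with convex weights are their idea, as is the accounting of the hops saved by a shortcut. We replace their randomness by bit reversal, following Vassilevska Williams, Xu and Xu [15]. Beneš networks appear in other ETH lower bounds [6], and quadratic exponents are known, for example, for list edge coloring [12]. The new step is to connect the gadgets so that an arbitrary subcubic graph can be routed through them, while shortest paths stay unique and the optimum is known exactly.

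## 2 Preliminaries

Instances of $k\rho$-MSP are connected undirected graphs with positive edge weights and $n>\rho$ nodes. We write $d(u,v)$ for the distance. The *hop distance* $\hat d(u,v)$ is the least number of edges on a shortest $u$–$v$ path. Let $r_\rho(u)$ be the distance from $u$ to the $\rho$-th closest other node. Logarithms are binary, and $[s]=\{0,\dots,s-1\}$.

**Definition 1** ([13]). A graph is a *$(k,\rho)$-graph* if $\hat d(u,v)\le k$ whenever $d(u,v)\le r_\rho(u)$. A *shortcut* is a new edge $\{u,v\}$ of weight $d(u,v)$, where $\hat d(u,v)>1$. A set of shortcuts is *feasible* if its insertion yields a $(k,\rho)$-graph. The problem $k\rho$-MSP asks for a feasible set of minimum size, and $\mathrm{OPT}$ denotes this size.

The variant in [14] lets each node choose among the neighbors tied at distance $r_\rho(u)$. Our proofs apply to both versions.

Let $\tau(\Gamma)$ be the size of a minimum vertex cover of $\Gamma$. We assume that Vertex Cover instances have no isolated nodes. A graph is *subcubic* if its degrees are at most three. An *odd subdivision* replaces each edge by a path with an odd number of edges. Replacing an edge by a path with $2j+1$ edges raises $\tau$ by exactly $j$. We use two further standard facts.

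**Fact 2** ([9, 10, 11]). Vertex Cover on subcubic graphs with $m$ nodes is NP-hard. Under ETH it cannot be solved in time $2^{o(m)}$.

**Fact 3** (Beneš [2]). Consider packets with distinct sources and distinct destinations in $\{0,1\}^D$. They can be delivered in $2D$ rounds so that their addresses are distinct after every round. In rounds $j$ and $2D+1-j$, for $1\le j\le D$, each packet either keeps its address or flips bit $j$. Such a schedule can be found in time $2^{O(D)}$.

## 3 Complexity of $k\rho$-MSP on weighted graphs

A graph on $n$ nodes cannot reserve a node for each of $N/\log N\gg n$ decisions. We therefore represent a node of the Vertex Cover instance by a *path*, and let these paths intersect heavily.

**Theorem 4.** There is a constant $c$ with the following property. Let $k\ge2$, $ck\le\rho<n$ and $N=n\rho/k^2$. Let $\Gamma$ be a subcubic graph with at most $N/(c\log N)$ nodes. In time $n^{O(1)}$ one can compute an $n$-node graph with integer weights $n^{O(1)}$ and an integer $L$ such that $\mathrm{OPT}=\tau(\Gamma)+L$.

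*Proof.* Put $\lambda=n/\rho$. Let $w$ be the largest power of two with $w\le\rho/(c'k)$, where $c'$ is a sufficiently large constant. If $c$ is large in terms of $c'$, then $w\ge4$ and $\Gamma$ has at most $\lambda w^2/(8\log(\lambda w))$ nodes.

Lemma 7 in Section 3.1 gives an $(O(\lambda),2w)$-layout of an odd subdivision of $\Gamma$. Lemma 8, proved in Sections 3.2 and 3.3, turns this layout into the required instance. Its hypotheses hold because $kw\le\rho/c'$ and $\lambda kw\le n/c'$. ∎

We say that $k(n)$ and $\rho(n)$ *grow regularly* if they are computable in time $n^{O(1)}$ and $N(n+1)=O(N(n))$. Constants, rounded rational powers of $n$, and $n-1$ are examples.

**Corollary 5.** Fix $\varepsilon>0$. Let $k(n)$ and $\rho(n)$ grow regularly, with $k\ge2$, $ck\le\rho<n$ and $N\ge n^\varepsilon$ for all large $n$. Then $k\rho$-MSP with these parameters is NP-hard. Under ETH it cannot be solved in time $2^{o(N/\log n)}$.

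*Proof.* Given a subcubic graph with $m$ nodes, $m$ large, apply Theorem 4 with the least large $n$ that satisfies $N/(c\log N)\ge m$. Since $N\ge n^\varepsilon$, we have $n=m^{O(1)}$. Regularity gives $N/\log n=O(m)$. Now apply Fact 2. ∎

For instance, the exponent is $n^{2-2\alpha}$ up to logarithmic factors when $\rho=n-1$ and $k=\lceil n^\alpha\rceil$ with rational $0<\alpha<1$.

### 3.1 Laying out Vertex Cover

Each path will be described by a start position $x$ and a slope $y$. We first restrict how the descriptions of adjacent nodes may differ.

**Definition 6.** A *shear* is a map of $\mathbb Z^2$ of the form
$$(x,y)\mapsto(x+f(y),\,y+\beta)\qquad\text{or}\qquad(x,y)\mapsto(x+\alpha,\,y+g(x)),$$
where $\alpha,\beta\in\mathbb Z$ and $f,g\colon\mathbb Z\to\mathbb Z$ are nondecreasing or nonincreasing.

A *$(q,W)$-layout* of a graph identifies its nodes with distinct pairs $(A,z)$, consisting of a *block* $A\in[q]$ and a *cell* $z\in\{-W,\dots,W\}^2$. It also partitions the edges into *bundles*. Each bundle has two blocks $A,B$, possibly equal, and a shear $\sigma$. All its edges have the form $\{(A,z),(B,\sigma z)\}$. Every block belongs to at most seven bundles.

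**Lemma 7.** Let $w\ge4$ be a power of two and let $\lambda\ge1$. Every subcubic graph with at most $\lambda w^2/(8\log(\lambda w))$ nodes has an odd subdivision with an $(O(\lambda),2w)$-layout. Both can be computed in time $(\lambda w)^{O(1)}$.

The proof folds a Beneš network into the blocks and is given in Appendix A.1. The rest of this section proves the following lemma.

**Lemma 8.** There is a constant $c_0$ with the following property. Let $J$ have a given $(q,W)$-layout, and let $k\ge2$, $n\ge c_0qkW$ and $c_0kW\le\rho<n$. In time $n^{O(1)}$ one can compute an $n$-node graph $G$ with integer weights $n^{O(1)}$ and an integer $L\ge0$ such that $\mathrm{OPT}=\tau(J)+L$.

### 3.2 Transforming a layout to $k\rho$-MSP

For $k\ge4$, put
$$\delta=\lfloor (k+1)/5\rfloor,\qquad a=3\delta-1,\qquad b=k+2-5\delta .$$
Then $1\le b\le5$ and $2a+b=k+\delta$. For $k\in\{2,3\}$, put $a=2$ and $b=2k-3$, so that $2a+b=2k+1$. In both cases let $\Lambda=96+b$. We build $G$ in four steps.

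**Step 1: Connectors.** The inverse of a nonincreasing shear is a nondecreasing shear. After exchanging $A$ and $B$ where necessary, every bundle thus has
$$\sigma(x,y)=(x',\,y+g(x')),\qquad x'=x+f(y),$$
with $f$ and $g$ nondecreasing. Truncating both functions to $[-2W,2W]$ affects no edge.

Let $T(x,y)=(x+\Lambda y,y)$. For each bundle create two new blocks $A',A''$. Replace each of its edges by the path
$$(A,z),\quad(A',T^{-1}z),\quad(A'',T^{-2}z),\quad(B,\sigma z).$$
The result $J^*$ is an odd subdivision of $J$. The bundle has become three *connectors* $A'\to A$, $A''\to A'$ and $A''\to B$, with maps $T$, $T$ and $\sigma T^2$. Each of these maps has the form
$$(x,y)\mapsto(x',y'),\qquad x'=x+\Lambda y+f(y),\qquad y'=y+g(x'),\tag{1}$$
for its own nondecreasing $f$ and $g$.

There are $O(q)$ blocks, each with $O(1)$ connectors. Every connector joins two different blocks, and no two connectors join the same two blocks. All cells satisfy $|x|=O(W)$ and $|y|\le W$.

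**Step 2: Tracks and routes.** Let $P$ be the power of two with $a\le P<2a$. For $i\in[P]$, let $\mathrm{rev}(i)$ be obtained by reversing the $\log P$ bits of $i$, and put
$$\varphi_i(y)=\left\lfloor\frac{96y+\mathrm{rev}(i)}{P}\right\rfloor .$$
Since $\mathrm{rev}$ permutes $[P]$, Hermite's identity gives $\sum_{i\in[P]}\varphi_i(y)=96y$.

Each block receives layers $0,\dots,a$. A connector $A\to B$ receives $b-1$ layers, placed between the last layer of $A$ and the first layer of $B$. A node is an integer position in a layer. An edge between consecutive layers *advances* by the difference of its positions.

- A node of $J^*$ with cell $(x,y)$ becomes a *track* of $a$ edges through its block. The track starts at position $x$ and advances by $\varphi_0(y),\dots,\varphi_{a-1}(y)$.
- An edge of $J^*$ from $(A,(x,y))$ to $(B,(x',y'))$ becomes a *link* of $b$ edges through its connector. The link starts at the end of the first track. Its first $b-1$ edges advance by $y$, and its last edge advances by $y+f(y)+\sum_{i=a}^{P-1}\varphi_i(y)$.

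By (1), the link ends where the second track starts. The two tracks and the link form a *route* of $2a+b$ edges. Let $G_0$ be the union of all routes.

For fixed $y$, the numbers $\varphi_i(y)$ are all nonnegative or all nonpositive. Hence all positions are $O(W)$ in absolute value, and each block or connector has $O(kW)$ nodes.

The advance of a link edge is strictly increasing in $y$. Such an edge determines $y$, and its position then determines $x$. Thus **every link edge lies on exactly one route**. Tracks may overlap, but only as follows.

**Lemma 9.** A path of $\ell\ge1$ edges in a block lies on at most $\lceil P/(24\ell)\rceil$ tracks.

*Proof.* A track through a given node is determined by its slope. Suppose that tracks with slopes $y<y'$ contain the path. Then $\varphi_i(y)=\varphi_i(y')$ for $\ell$ consecutive indices $i$. Let $Z$ be the union of the sets $\mathrm{rev}(i)+P\mathbb Z$ over these indices. The equalities say that $Z$ misses $[-96y',-96y)$.

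Choose $j$ with $2^j\le\ell<2^{j+1}$. The indices cover all residues modulo $2^j$. Therefore $Z$ meets $[sP/2^j,(s+1)P/2^j)$ for every integer $s$. It follows that $96(y'-y)<2P/2^j<4P/\ell$. ∎

**Step 3: Weights.** Between two consecutive layers, the advance is a nondecreasing function $\varphi$ of $y\in\{-W,\dots,W\}$. Define an integer *cost* $\kappa$ on the values of $\varphi$ by
$$\kappa(\varphi(y+1))-\kappa(\varphi(y))=(2y+1)\bigl(\varphi(y+1)-\varphi(y)\bigr).$$
For fixed $y$, the sequence $\kappa(\varphi(t))-2y\varphi(t)$ has increments $(2(t-y)+1)(\varphi(t+1)-\varphi(t))$. Consequently,
$$\kappa(e)-2ye\quad\text{has the unique minimizer }e=\varphi(y).\tag{2}$$

For each connector define a function $U$ on positions by $U(s+1)-U(s)=2g(s)$. Since $g$ is nondecreasing,
$$U(s)-2g(x')s\quad\text{is minimized at }s=x'.\tag{3}$$

An edge with advance $e$ costs $\kappa(e)$. The last edge of a link additionally costs $U(s)$, where $s$ is the position at which it ends. Choose the additive constants so that all costs lie in $[0,K]$ with $K=O(W^2)$. Let $M=(2a+b)K+2a+2$. A track edge weighs $M$ plus its cost, and a link edge weighs $M^2$ plus its cost.

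**Lemma 10.** Every route is the unique shortest path between its ends in $G_0$. Its weight is less than $(b+1)M^2$.

*Proof.* Consider the route from $(A,(x,y))$ to $(B,(x',y'))$. Its weight is less than $bM^2+(2a+1)M\le(b+1)M^2$.

A competing path of no greater weight has at most $b$ link edges. Changing blocks takes $b$ link edges. The path therefore crosses exactly one connector, namely the one joining $A$ and $B$. It can afford at most $2a$ track edges, and it needs $a$ in each block. Thus it visits the layers of the route once each and in order.

Let $e_1,\dots,e_{2a+b}$ be its advances, and let $\kappa_i$ be the corresponding cost functions. Let $s$ be its position in the first layer of $B$. The first $a+b$ advances sum to $s-x$, and the others sum to the final position minus $s$. Up to a term that depends only on the route, the weight of the path is therefore
$$\sum_{i\le a+b}\bigl(\kappa_i(e_i)-2ye_i\bigr)+\sum_{i>a+b}\bigl(\kappa_i(e_i)-2y'e_i\bigr)+\bigl(U(s)-2(y'-y)s\bigr).$$
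Recall that $y'-y=g(x')$. By (2) and (3), the route minimizes every summand. By the uniqueness in (2), any other path is strictly heavier. ∎

**Step 4: Completion.** For large $c_0$, the graph $G_0$ has at most $n$ nodes. Add isolated nodes until there are $n$. Join the components along a tree, using bridges of weight $(b+1)M^2$, and call the result $G_1$. Lemma 10 still holds, and every edge of $G_1$ is a shortest path.

For $k\ge4$, the *demands* are the routes. For $k\in\{2,3\}$, they are the subpaths of routes with $k+1$ edges. To obtain $G$, add an edge of weight $d(u,v)$ between any two nonadjacent nodes $u,v$ that do not lie on a common demand. This changes no distance.

### 3.3 Solving Vertex Cover

Every possible shortcut of $G$ joins two nodes of a demand. By Lemma 10, it *spans* the same subpath on all routes that contain both its ends. We say that it lies on every route, demand or track containing this subpath.

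**Lemma 11.** A shortcut set $S$ is feasible if and only if every subpath of every demand can be traversed in at most $k$ hops, using its own edges and the shortcuts of $S$ that lie on it.

*Proof.* Nodes on no common demand have hop distance one. Let $u$ and $v$ lie on a common demand, so that $d(u,v)<(b+1)M^2$. A path in $G_1$ of at most this distance uses no added bridge and at most $b$ link edges. Hence the nodes within distance $d(u,v)$ of $u$ lie in $O(1)$ blocks and connectors. There are $O(kW)$ of them, so $d(u,v)<r_\rho(u)$ for large $c_0$. Thus $S$ is feasible exactly if all such pairs have hop distance at most $k$.

Take a shortest $u$–$v$ path in $G+S$ and expand its edges into shortest paths of $G_1$. By Lemma 10, the result is the subpath of the demand between $u$ and $v$. So the path visits only nodes of this subpath, in order. Step 4 added no edge between these nodes, and the claim follows. ∎

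**Lemma 12.** If $k\ge4$, then $\mathrm{OPT}=\tau(J^*)$.

*Proof.* The *canonical* shortcut of a track joins its nodes in layers $\delta-1$ and $2\delta$. It saves $\delta$ hops and leaves $\delta-1$ track edges on either side. A subpath of a route with more than $k$ edges omits at most $\delta-1$ edges of the route. The canonical shortcuts of both tracks therefore lie on it, and either one reduces it to at most $k$ hops. Hence the canonical shortcuts of a vertex cover are feasible.

Conversely, let $S$ be feasible. We mark tracks by distinguishing three types of shortcuts in $S$.

1. A shortcut that spans a link edge lies on exactly one route. Mark one track of this route.
2. A shortcut that lies on exactly one track marks this track.
3. A shortcut that spans $\ell$ edges and lies on several tracks gives credit $\ell$ to each of them.

In the third case, Lemma 9 implies $P/(24\ell)>1$, so there are fewer than $P/(12\ell)$ such tracks. As $P<6\delta$, the shortcut gives total credit less than $\delta/2$. Finally, mark every track with total credit at least $\delta/2$. Altogether, at most $|S|$ tracks are marked.

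Suppose that both tracks of a route are unmarked. Then only shortcuts of the third type lie on the route, and together they save fewer than $\delta$ hops. The route has $k+\delta$ edges, which contradicts Lemma 11. So the marked tracks form a vertex cover. ∎

**Lemma 13.** If $k\in\{2,3\}$, then $\mathrm{OPT}=\tau(J^*)+|E(J^*)|$.

*Proof.* By Lemma 11, a set is feasible exactly if one of its shortcuts lies on each demand. We may thus shrink every shortcut until it spans two edges.

Number the two-edge subpaths of a route $1,\dots,2k$. Among any $k$ consecutive ones, one must be chosen. The first and last are the tracks. All others contain a link edge and are private to the route.

The range $2,\dots,k+1$ always requires one private choice. One suffices if a track is chosen: take number $k+1$ with the first track, or number $k$ with the last. If neither track is chosen, the ranges $1,\dots,k$ and $k+1,\dots,2k$ require two private choices, and numbers $k$ and $k+1$ suffice.

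Choosing a set $Z$ of tracks therefore costs $|E(J^*)|+|Z|$ plus the number of edges of $J^*$ that $Z$ leaves uncovered. The minimum over $Z$ is $|E(J^*)|+\tau(J^*)$. ∎

Since $\tau(J^*)=\tau(J)+|E(J)|$, this completes the proof of Lemma 8.

## 4 Complexity of $k\rho$-MSP on unweighted graphs

The construction above depends on edge weights. For two hops, a different encoding avoids them.

**Theorem 14.** Under ETH, $k\rho$-MSP with $k=2$ and $\rho=n-1$ cannot be solved in time $2^{o(n^2/\log n)}$ on unweighted undirected graphs.

*Proof.* Let $\Gamma$ be subcubic with $m$ nodes. Let $h\ge4$ be the least power of two with $h^2\log h\ge4m$. Section 4.1 transforms $\Gamma$ into a grid cover instance of order $O(h\log h)$. Section 4.2 turns this instance into an unweighted graph with $n=O(h\log h)$ nodes. Both steps take polynomial time and shift the optimum by a known amount. Since $n^2/\log n=O(m)$, Fact 2 applies. ∎

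### 4.1 Transforming Vertex Cover to grid cover

A *grid cover instance* consists of sets $X,Y$, families $\mathcal A\subseteq2^X$ and $\mathcal B\subseteq2^Y$ of nonempty sets, and a family $\mathcal F$. Each member of $\mathcal F$ is a product $A\times B$ with $A\in\mathcal A$ and $B\in\mathcal B$, where $A$ or $B$ is a singleton. The *order* of the instance is $|X|+|Y|+|\mathcal A|+|\mathcal B|$. Note that $|\mathcal F|$ can be quadratic in the order. Let $\mathrm{cov}(\mathcal F)$ be the least number of members of $\mathcal F$ that cover $\bigcup\mathcal F$.

The Cartesian product $H_1\square H_2$ has the *points* $V(H_1)\times V(H_2)$ as nodes. Each of its edges changes one coordinate along an edge of the corresponding factor. We prove the following lemma in Appendix A.2.

**Lemma 15.** Let $h\ge4$ be a power of two. There are graphs $H_1,H_2$ with $O(h\log h)$ nodes and edges, and sets $R\subseteq V(H_1)$ and $C\subseteq V(H_2)$ with $|R|\ge h\log h$ and $|C|=h$, with the following property. Any disjoint pairs of points in $R\times C$ can be joined by node-disjoint paths of even length in $H_1\square H_2$. The graphs and paths can be computed in time $h^{O(1)}$.

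Split $C$ into groups of four. Give each node $v$ of $\Gamma$ its own combination of a row in $R$ and a group. Select $\deg(v)$ of the four resulting points as its *ports*, one for each incident edge. By Lemma 15, join the two ports of every edge $e$ by a path, and let $2j_e$ be its length.

Put $X=V(H_1)$ and $Y=V(H_2)$. Let $\mathcal A$ and $\mathcal B$ contain the singletons and edges of $H_1$ and $H_2$, respectively. Add the nonempty subsets of each group to $\mathcal B$. Let $\mathcal F$ consist of the port set of every node and all edges of the paths. The order is $O(h\log h)$.

The path of $e$ has $2j_e+1$ points. Covering it takes $j_e$ of its edges if a chosen port set covers one or both of its ends, and $j_e+1$ edges otherwise. As in Lemma 13, we obtain
$$\mathrm{cov}(\mathcal F)=\tau(\Gamma)+\sum_e j_e .$$

### 4.2 Solving grid cover

We build an unweighted graph on the disjoint union of $X$, $\mathcal A$, $\mathcal B$ and $Y$.

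- Join $x$ to $A$ if $x\in A$, join $A$ to $B$ if $A\times B\in\mathcal F$, and join $B$ to $y$ if $y\in B$.
- Add a node $z_X$ adjacent to $X\cup\mathcal A$ and a node $z_Y$ adjacent to $\mathcal B\cup Y$.
- Add a node $z$ adjacent to $\mathcal A\cup\mathcal B\cup\{z_X,z_Y\}$, and attach $|X|+|Y|$ leaves to $z$.

**Lemma 16.** For $k=2$ and $\rho=n-1$, this graph has $\mathrm{OPT}=|X|+|Y|+\mathrm{cov}(\mathcal F)$.

*Proof.* The node $z$ has distance two from $X\cup Y$ and is adjacent to all other nodes. Two nodes of $X$, or two of $Y$, have distance two. A pair $(x,y)\in X\times Y$ has distance three if it belongs to $\bigcup\mathcal F$, and distance four otherwise. Call the former pairs *critical*. Their shortest paths are exactly the paths $x,A,B,y$ with $(x,y)\in A\times B\in\mathcal F$.

Every noncritical pair at distance at least three has a shortest path through $z$. The set $S_z$ of the $|X|+|Y|$ shortcuts from $z$ to $X\cup Y$ therefore serves all these pairs. A member $\{x\}\times B$ of $\mathcal F$ is served by the shortcut from $x$ to $B$. Likewise, a member $A\times\{y\}$ is served by the shortcut from $A$ to $y$. This proves the upper bound.

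Now let $S$ be feasible. If some leaf has no shortcut to a non-leaf, its two-hop paths to $X\cup Y$ pass through $z$, which forces $S_z\subseteq S$. Otherwise each leaf has its own shortcut to a non-leaf. In both cases, at least $|X|+|Y|$ shortcuts touch $z$ or a leaf. None of them serves a critical pair.

A critical pair needs a shortcut $\{x,B\}$, $\{A,y\}$ or $\{x,y\}$ on one of its shortest paths $x,A,B,y$. All critical pairs served by this shortcut lie in $A\times B$. Hence $S$ contains at least $\mathrm{cov}(\mathcal F)$ further shortcuts. ∎

## 5 A nearly matching exact algorithm

Berman et al. [3] gave a greedy argument that yields exact hopsets with hop bound $k$ and $O(n^2/k^2)$ edges; see also [1]. It carries over to $(k,\rho)$-graphs with little change. We include it to show that the exponents above cannot be raised by much.

**Proposition 17.** For $k\ge2$, every instance has $\mathrm{OPT}\le16n\rho/(k-1)^2$. Hence $k\rho$-MSP can be solved in time $2^{O(N\log n)}n^{O(1)}$, and in time $2^{O(N\log k)}n^{O(1)}$ if $\rho=n-1$.

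*Proof.* Call an ordered pair $(u,v)$ *near* if $d(u,v)<r_\rho(u)$. Equivalently, the closed ball of radius $d(u,v)$ around $u$ has at most $\rho$ nodes. There are at most $n\rho$ near pairs. Suppose that $x$ precedes $y$ on a shortest path of a near pair $(u,v)$. The ball of radius $d(x,y)$ around $x$ is contained in the former ball, so $(x,y)$ is near as well.

Let $s=\lfloor(k-2)/4\rfloor$. While some near pair has hop distance at least $k$, take a shortest path with the fewest edges for this pair. Let $v_0,\dots,v_k$ be its first nodes, and insert the shortcut $\{v_s,v_{k-s}\}$.

Consider the $(s+1)^2$ near pairs $(v_i,v_j)$ with $i\le s$ and $k-s\le j\le k$. Their hop distances drop from at least $k-2s\ge2s+2$ to at most $2s+1$. This happens to each pair at most once. Thus we insert at most $n\rho/(s+1)^2\le16n\rho/(k-1)^2$ shortcuts.

At the end, all near pairs have hop distance at most $k-1$. If $d(u,v)=r_\rho(u)$, the predecessor of $v$ on a shortest path forms a near pair with $u$. Hence $\hat d(u,v)\le k$.

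The algorithm tests all sets of at most $64N$ node pairs. The time bounds follow from $\sum_{i\le t}\binom{n^2}{i}\le(en^2/t)^t$ for $t\le n^2$, and from the trivial bound $2^{n^2}$ otherwise. ∎

For $\rho\ge ck$, the size bound is tight up to a constant factor. To see this, choose $\lambda$ and $w$ as in Theorem 4, and apply Lemma 8 to the identity matchings between $\lceil\lambda\rceil$ pairs of full blocks. In this range, the worst-case number of shortcuts asked about in [13] is thus $\Theta(n\rho/k^2)$. For $\rho=n-1$, this was already known up to at most a logarithmic factor [3, 5].

## 6 Conclusion

Under ETH, and for the parameters of Corollary 5, the best exponent of an exact $k\rho$-MSP solver on weighted graphs is $n\rho/k^2$ up to logarithmic factors. This also limits reformulations of the ILP in [13]. No formulation computable in polynomial time can use only $o(N/\log n)$ binary variables together with continuous ones, since one could enumerate the binary variables and solve the remaining linear programs. We leave three questions open.

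1. Is time $2^{\Omega(n^2)}$ necessary for $k=2$ and $\rho=n-1$? An unweighted instance has fewer than $n^2$ bits, while there are $2^{\Omega(m\log m)}$ subcubic graphs on $m$ nodes. A reduction from which the input graph can be recovered therefore cannot remove the logarithm in Theorem 14.
2. What is the right exponent on unweighted graphs for $k\ge3$?
3. Can $k\rho$-MSP be solved in time $2^{O(n)}$ on graphs with $O(n)$ edges?

## A Appendix

### A.1 Proof of Lemma 7

**Parameters.** We choose powers of two $p$ and $t$.

- If $\lambda\le\log w$, let $p=1$ and let $t$ be the least power of two with $t\ge(\log w)/\lambda$.
- Otherwise, let $t=1$ and let $p$ be the largest power of two with $p\le\max\{1,\lambda/\log(\lambda w)\}$.

In both cases $t\le w$. With $h=w/t$, we have
$$pwh\ge\frac{\lambda w^2}{2\log(\lambda w)}\qquad\text{and}\qquad p\Bigl(1+\frac{\log w}{t}+\log p\Bigr)\le2\lambda.\tag{4}$$

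**Packets.** An *address* is a triple $(\gamma,x,u)\in[p]\times[w]\times[h]$. A *stage* consists of $p$ blocks indexed by $\gamma$. In a distinguished *home stage*, the address $(\gamma,x,u)$ corresponds to cell $(x,u)$ of block $\gamma$.

By (4), each node of the given graph can receive four addresses of its own that differ only in the two lowest bits of $x$. Place the node at the first of them, and use one of the others as a port for each incident edge. Join the node to its ports. These edges form three bundles in each home block, with the translations by $(1,0)$, $(2,0)$ and $(3,0)$.

For every edge, send a packet from one of its ports to the other according to Fact 3. Order the bits as follows: those of $x$, then those of $u$, then those of $\gamma$, each from lowest to highest. The trajectories of the packets will be the subdivided edges.

**The first half of the rounds.** Move all packets to a new stage by the identity. Then proceed as follows.

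1. *Bits of $x$.* Process them in batches of $t'\le t$ consecutive bits $i,\dots,i+t'-1$. For $j\in[t']$, the round of bit $i+j$ moves a packet within its block:
$$(x,\,u+jh)\mapsto(x+\eta2^{i+j},\,u+(j+1)h),\qquad\eta\in\{-1,0,1\}.$$
For fixed $\eta$, all rounds of the batch are described by one shear,
$$(x,y)\mapsto(x+\eta2^{i+\lfloor y/h\rfloor},\,y+h),$$
whose function is extended by constants outside $0\le y<t'h$. So the batch needs three bundles per block. Different times occupy disjoint horizontal strips. After the batch, translate by $(0,-t'h)$ into a new stage.

2. *Exchange of coordinates.* Write $x=tv+r$ with $v\in[h]$ and $r\in[t]$. Apply three shears, each leading to a new stage. Subtract $\lfloor x/t\rfloor$ from $y$, add $ty$ to $x$, and add $h-1-\lfloor x/t\rfloor$ to $y$. The effect is
$$(tv+r,\,u)\mapsto(tv+r,\,u-v)\mapsto(tu+r,\,u-v)\mapsto(tu+r,\,h-1-v).$$

3. *Bits of $u$.* These are now bits of the first coordinate, and the second coordinate again lies in $[h]$. Process them as in item 1.

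4. *Bits of $\gamma$.* Use a new stage for each bit. A packet keeps its cell and enters the block with the same index or with that bit flipped. This takes two identity bundles out of each block.

**The second half.** Read backwards from the destinations, the second half of the rounds has the same form as the first. Lay it out in the same way, starting at the home stage and otherwise using new stages. Join the last stages of the two halves by the identity.

Addresses are distinct at all times, and different times use different stages or strips. The only exception is the home stage, where all ports are distinct. Hence the trajectories are node-disjoint. Each consists of two halves of equal length and one middle edge. With the two port edges, we obtain an odd subdivision.

All coordinates lie in $[-2w,2w]$. A block has at most three internal bundles and at most four others. There are $O(1+(\log w)/t+\log p)$ stages, and thus $O(\lambda)$ blocks by (4). ∎

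### A.2 Proof of Lemma 15

Let $s$ be the power of two with $\log h\le s<2\log h$, so that $s\le h$. An address consists of three groups of bits: a group $I$ of $\log s$ bits, and groups $U$ and $V$ of $\log h$ bits each. We call the nodes of $H_1$ *rows* and those of $H_2$ *columns*.

We build both graphs in phases. Between phases, the bits are split into row bits and column bits. There is one current row for each value of the row bits and one current column for each value of the column bits. A packet sits at the point given by its address. Initially the row bits are $I\cup U$, the column bits are $V$, and the current rows and columns are $R$ and $C$. Each pair to be joined is one packet.

We use two kinds of phases, together with their versions in which rows and columns are exchanged.

- *Flip.* Suppose there are $\log h$ column bits, and select one. Add $h$ new columns. Join each current column to the new column with the same value and to the one with the selected bit flipped. This implements one round of Fact 3.

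- *Transfer.* Suppose the current rows are the pairs $(i,u)\in[s]\times[h]$ and the current columns are the values $v\in[h]$. We turn the bits of $i$ into column bits. Add new columns $(i,v)$ and new rows $u$. For every $v$ and $u$, add the paths
$$v,(0,v),\dots,(s-1,v)\ \text{ to }H_2,\qquad u,(0,u),\dots,(s-1,u)\ \text{ to }H_1 .$$
The packet $(i,u,v)$ travels within row $(i,u)$ from column $v$ to column $(i,v)$. It then travels within that column to row $u$. Every interior point of this path has the form $((i_1,u),(i_2,v))$ with $\max\{i_1,i_2\}=i$. Such a point determines the packet, so the paths are disjoint.

Fix $I'\subseteq V$ with $|I'|=|I|$. For the first half of the rounds of Fact 3, do the following:

1. Flip the bits of $V$.
2. Transfer $I$ to the columns, and flip the bits of $U$.
3. Transfer $I'$ to the rows, and flip the bits of $I$.

For the second half, perform the flips and the opposite transfers in reverse order, again with new rows and columns. Apart from its starting points, each phase uses only points with a coordinate created in that phase. Thus the paths remain disjoint.

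The packets end in $R'\times C'$, where $R'$ and $C'$ are new copies of $R$ and $C$. Join corresponding rows and corresponding columns. Move the packets first to the unused set $R'\times C$ and then to their destinations in $R\times C$. No destination is a source, so disjointness is preserved.

There are $O(\log h)$ flips of size $O(h)$. The four transfers and the final matchings have size $O(sh)$. Hence both graphs have $O(h\log h)$ nodes and edges. Finally, subdivide every edge of $H_1$ and $H_2$ once. This keeps the paths disjoint and makes their lengths even. ∎
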